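# Convex Hypothesis Classes Have ERMs with Tight Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger showed that an empirical risk minimizer (ERM) for linear functions over a finite field has no uniformly tight generalization bound if it is biased towards a subspace. We ask which hypothesis classes have *some* ERM with such a bound. Over a finite field the bias turns out to be irrelevant: with fewer examples than dimensions, no ERM has one. Over the reals the answer is the opposite. Every class formed by the signs of a convex set of functions on a finite domain, such as halfspaces in any dimension, has a deterministic ERM whose 0–1 population loss can be read off its training margins to within $O(\sqrt{\log n/n})$, for every realizable distribution. The rate does not depend on the class and is optimal up to the logarithm. The ERM can be given any linear bias or convex regularizer. For a union of $M$ convex classes the error vanishes whenever $\log M=o(n)$, and this condition cannot be relaxed to $\log M=O(n)$.

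## 1 Introduction

A generalization bound for a learning algorithm $\mathcal A$ is a function $b$ of the training set $S$ such that, with high probability,

$$L_{\mathcal D}(\mathcal A(S))\le b(S).$$

Gastpar et al. [1] ask when such a bound can be tight for all population distributions $\mathcal D$ at once. This amounts to asking when the loss of $\mathcal A$ is *estimable* from $S$. Their main example is the class $\mathbf{Lin}_q(d)$ of linear functions on $\mathbb F_q^d$. With $n<d$ examples, an ERM that prefers an $n$-dimensional subspace of this class is not estimable. They interpret this as a trade-off between learning well and knowing that one has done so.

Any algorithm can be made estimable by hiding some examples from it and using them for validation. But its output then need not fit the hidden examples, and patching the output can take it out of the hypothesis class. So validation does not help an algorithm that must fit all of its data with a member of the class. For a given overparameterized class, it is not clear that even one such algorithm is estimable.

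> **Question 1.** Which hypothesis classes have an ERM with a generalization bound that is tight for all distributions, at sample sizes below the VC dimension?

An ERM might be estimable only because it is reliably bad. In view of the trade-off in [1], we also ask:

> **Question 2.** Can such an ERM have a prescribed inductive bias?

## 2 Our Contributions

Table 1 summarizes the answers. The proofs are in the appendices.

| Hypothesis class | Is there an estimable ERM? |
|---|---|
| Linear functions on $\mathbb F_q^d$, $n<d$ | No (Theorem 1) |
| Halfspaces, or any convex class | Yes, with error $O(\sqrt{\log n/n})$ (Theorem 2). Error $\Omega(1/\sqrt n)$ is unavoidable (Theorem 4) |
| Union of $M$ convex classes | Yes if $\log M=o(n)$ (Theorem 2). Not always if $M=2^{n+1}$ |

*Table 1: Existence of an ERM with a uniformly tight bound.*

### 2.1 Existence of Estimable ERMs

Call a class *convex* if it consists of the signs of a convex set of real functions. Examples are halfspaces, kernel classifiers, weighted votes over a base class, and networks in which only the last layer is trained.

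**Theorem (Informal Version of Theorem 2).** *Every union of $M$ convex classes has an ERM whose loss can be estimated from the training set to within $\tilde O(\sqrt{\log (2M)/n})$, for every realizable distribution.*

This has the form of the usual bound for a class of $M$ hypotheses, except that an entire convex class costs only as much as one hypothesis. No dimension, norm, margin or stability parameter appears.

### 2.2 Inductive Bias

The ERM can rank the $M$ classes in any order. In particular, every linear bias for real halfspaces is realized by an estimable ERM. Regularizers can be accommodated too.

**Theorem (Informal Version of Theorem 3).** *Take the maximum-margin learner for any convex regularizer. After an arbitrarily small shift of the regularizer, and a reduction of the required margin on $k$ examples, it still fits all the data and is estimable to within $\tilde O(1/\sqrt k)$.*

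Finally, Theorem 5 gives a partial extension to non-convex models. It concerns the margin loss, with the number of local minima in the role of $M$.

## 3 Related Work

**Estimability.** A follow-up [2] to [1] shows that sufficiently stable algorithms are estimable. It also shows that algorithms biased towards $2^n+1$ nearly orthogonal functions are not. Feldman et al. [3] give further inestimable examples and analyze the leave-one-out estimator under stability. They also estimate the loss of a base classifier patched with memorized exceptions, provided its class has VC dimension $o(n)$ or its error region carries $o(n)$ bits of information about the sample. Our positive results assume none of these conditions, and the output stays in the given class. Theorem 1 is a short argument in the style of these lower bounds. What it adds is that it covers every ERM for $\mathbf{Lin}_q(d)$ at every $n<d$.

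**Scenario optimization.** The closest positive results are due to Campi and Garatti [4, 5, 6]; see also [7]. Under non-degeneracy assumptions, they show that the fraction of support constraints in a random convex program estimates, from both sides, the probability that a new constraint is violated. For support vector machines this is the probability of a *margin* violation. It gives only an upper bound on the 0–1 loss, as do margin bounds such as [8]. Two-sided bounds on the loss itself are obtained in [6] under additional conditions tying errors to changes of a compression set, for distributions without atoms. We obtain two-sided bounds on the 0–1 loss of an ERM for an arbitrary convex class, with no non-degeneracy assumption.

**Borrowed ideas.** Lemma 1 uses the Campi–Garatti method of comparing different sample sizes, extended to programs with many solutions. Geometrically decreasing right-hand sides go back to Charnes's treatment of degenerate linear programs [9]. Step 1 of Appendix C.3 is an Occam or compression argument [10, 11]. The new ingredients are the graded-margin program and its estimator (Section 6.1), and the fact that its small margins are confined to subspaces of small probability.

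## 4 Preliminaries

As in [1], the domain $\mathcal X$ and label set $\mathcal Y$ are finite. None of our error bounds depends on $|\mathcal X|$. Except for $\mathbf{Lin}_q(d)$, labels are $\pm1$.

| Notation | Meaning |
|---|---|
| $\mathcal Z=\mathcal X\times\mathcal Y$ | the set of examples $z=(x,y)$ |
| $S=(z_1,\dots,z_n)\sim\mathcal D^n$ | the training set |
| $L_{\mathcal D}(h)=\mathcal D\{h(x)\ne y\}$ | the 0–1 population loss |
| $\mathbf{Lin}_q(d)$ | the linear maps $\mathbb F_q^d\to\mathbb F_q$, for $q$ prime |

A distribution is *realizable* by $\mathcal H$ if some $h\in\mathcal H$ has zero loss. An *ERM* for $\mathcal H$ outputs a member of $\mathcal H$ with the fewest errors on $S$. Algorithms are deterministic unless stated otherwise.

**Definition 1 (estimability [1]).** An algorithm $\mathcal A$ is *$(\epsilon,\delta,n)$-estimable* with respect to $\mathcal H$ if there is a function $\mathcal E$ such that every realizable $\mathcal D$ satisfies

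$$\Pr_{S\sim\mathcal D^n}\big[\,|\mathcal E(S)-L_{\mathcal D}(\mathcal A(S))|\ge\epsilon\,\big]\le\delta .$$

In that case $b=\mathcal E+\epsilon$ is, with probability $1-\delta$, a valid bound that is tight to within $2\epsilon$.

**Definition 2 (convex class).** A nonempty class $\mathcal H$ is *convex* if, for some convex set $\mathcal G\subseteq\mathbb R^{\mathcal X}$,

$$\mathcal H=\{\operatorname{sign}g:\ g\in\mathcal G,\ g(x)\neq0\text{ for all }x\}.$$

**Definition 3 (regularizer).** A *regularizer* is a convex, lower semicontinuous function $\Omega:\mathbb R^d\to[0,\infty]$ with bounded sublevel sets.

For a feature map $\phi:\mathcal X\to\mathbb R^d\setminus\{0\}$, write $h_w(x)=\operatorname{sign}\langle w,\phi(x)\rangle$. For $\delta\in(0,1)$, our error rate is

$$\varepsilon(n,\delta)=C\sqrt{\frac{\Lambda\,\ln(e+n/\Lambda)}{n}},\qquad \Lambda=\ln\frac8\delta .$$

Here $C$ is an absolute constant. The proof gives $C=230$, which we have not tried to optimize.

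## 5 Linear Functions over a Finite Field Have No Estimable ERM

Let $\pi_q=\prod_{i\ge1}(1-q^{-i})$. Then $\pi_2>0.288$ and $\pi_q\ge1-\frac1{q-1}$.

**Theorem 1.** *Let $1\le n<d$. No ERM for $\mathbf{Lin}_q(d)$ is $\big(\frac12-\frac1{2q},\frac{\pi_q}2,n\big)$-estimable. For randomized ERMs, with the loss averaged over the algorithm's randomness, the same holds after multiplying the first two parameters by $1-q^{(n-d)/2}$.*

The corresponding Theorems 4 and 5 of [1] assume a linear bias and need only the uniform marginal. Theorem 1 drops the bias by also using marginals that are uniform on a subspace, as Definition 1 permits. So an ERM for this class cannot become estimable by giving up its bias.

## 6 Every Convex Class Has an Estimable ERM

**Theorem 2.** *Let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_M$, where each $\mathcal H_t$ is convex. There is a deterministic ERM $\mathcal A$ for $\mathcal H$ with the following properties.*

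1. *If $S$ is consistent with $\mathcal H$, then $\mathcal A(S)$ belongs to the first $\mathcal H_t$ with which $S$ is consistent.*
2. *For all $n$ and $\delta$ there is an estimator $\mathcal E$ such that, for every distribution $\mathcal D$,*
$$\Pr\big[S\text{ is consistent with }\mathcal H\text{ and }|\mathcal E(S)-L_{\mathcal D}(\mathcal A(S))|\ge\varepsilon(n,\delta/M)\big]\le\delta .$$

*In particular, $\mathcal A$ is $(\varepsilon(n,\delta/M),\delta,n)$-estimable.*

The next theorem answers Question 2 for regularizers. Given $\phi$ and $\Omega$, the maximum-margin learner attains

$$\mathrm{OPT}(S)=\min\{\Omega(v):\ y_i\langle v,\phi(x_i)\rangle\ge1\text{ for all }i\}.$$

**Theorem 3.** *Fix $\phi$, a regularizer $\Omega$, integers $1\le k\le n$, and $\eta>0$. There is an algorithm that, whenever $\mathrm{OPT}(S)<\infty$, outputs a hypothesis $h_{u+v}$ that is consistent with all of $S$ and satisfies*

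$$\|u\|\le\eta,\qquad\Omega(v)\le \mathrm{OPT}(S),\qquad y_i\langle v,\phi(x_i)\rangle\ge1\ \text{ for all } i\le n-k .$$

*For each $\delta$ there is an estimator $\mathcal E$ such that, for every $\mathcal D$,*

$$\Pr\big[\mathrm{OPT}(S)<\infty\text{ and }|\mathcal E(S)-L_{\mathcal D}(h_{u+v})|\ge\varepsilon(k,\delta)\big]\le\delta .$$

For $M=1$ and constant $\delta$, the rate in Theorem 2 is optimal up to a factor of $\sqrt{\log n}$.

**Theorem 4.** *For $n\ge10$ and all sufficiently large $d$, no ERM for halfspaces on the standard basis of $\mathbb R^d$ is $\big(\frac1{20\sqrt n},0.3,n\big)$-estimable.*

### 6.1 The Algorithm and Its Estimator

Theorems 2 and 3 come from a single convex program. Let $J=\max\{1,\lfloor\log_2n\rfloor\}$. Split $[n]$ into consecutive blocks $I_1,\dots,I_J$ of sizes $N_1,\dots,N_J$, where $N_j=\lfloor n/2^j\rfloor$ for $j\ge2$ and $I_1$ holds the remaining indices.

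The program has three parameters: a center $u\in\mathbb R^d$, weights $c\in[1,2]^{\mathcal X}$, and a ratio $\rho\in(0,\frac14]$. For $z=(x,y)$ and $j\ge1$ put

$$a_z=\frac{y\,\phi(x)}{c_x},\qquad m_w(z)=\langle w,a_z\rangle,\qquad\xi_j=\rho^j,$$

and let $\xi_0=\infty$. The *graded-margin program* is

$$\text{minimize }\ \Omega(w-u)\quad\text{subject to}\quad m_w(z_i)\ge\xi_j\ \text{ for all }j\in[J],\ i\in I_j. \tag{P}$$

It is *feasible* if some $w$ satisfies the constraints with a finite objective. The minimizers then form a nonempty compact convex set, and the *solution* is the minimizer nearest to $u$.

Let $\lambda=\Lambda+\ln n$ and $\ell=\max\{1,\lfloor\frac12\log_2(n/\lambda)\rfloor\}$. The estimator is

$$\mathcal E(S)=1-\sum_{j=1}^{\ell}\frac{K_j}{N_j},\qquad K_j=\big|\{i\in I_j:\ \xi_j<m_w(z_i)\le\xi_{j-1}\}\big|, \tag{1}$$

where $w$ is the solution. It uses only the training margins and requires no retraining.

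**Proposition 1.** *For every $\phi$, regularizer $\Omega$, sample size $n$ and nonempty open set $U\subseteq\mathbb R^d$, there are parameters $u\in U$, $c$ and $\rho$ such that:*

1. *Whenever (P) is feasible, its solution has $\langle w,\phi(x)\rangle\ne0$ for all $x$, and $h_w$ is consistent with $S$.*
2. *For all $\mathcal D$ and $\delta$,* $\ \Pr\big[\text{(P) is feasible and }|\mathcal E(S)-L_{\mathcal D}(h_w)|\ge\varepsilon(n,\delta)\big]\le\delta$.

### 6.2 Discussion of Theorems 2 and 3

**Why the margins are graded.** Suppose a block of examples is required to have margin $\xi$. Although the block is used for training, its margins *above* $\xi$ behave much like those of a fresh sample. Taking $\xi=0$ would therefore reveal the accuracy. But the solution would leave training points on the decision boundary, and could even be $w=0$. Moving it off the boundary can change the labels of a set of large probability. Taking $\xi>0$ gives an ERM, but hides the correctly classified points with margin in $(0,\xi]$.

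In (P), each block measures a band of margins that the preceding blocks cannot see. The blocks shrink geometrically, so this works only if the bands shrink as well. They do. Every example with margin in $(0,\xi_j]$ lies in a subspace that is spanned by examples from blocks $j,j+1,\dots$, and for $j\ge2$ this subspace avoids block 1. Such a subspace has probability $O(2^{-j})$.

**The number of convex pieces.** The class $\mathbf{Lin}_2(n+1)$ is a union of $2^{n+1}$ singletons, each of them convex. By Theorem 1, the condition $\log M=o(n)$ cannot be replaced with $\log M=O(n)$.

**Learning performance.** To obtain a linear bias, let $\mathcal H_1$ be the halfspaces with normal in a given subspace and let $\mathcal H_2$ be all halfspaces. On $\mathcal H_1$-realizable distributions, $\mathcal A$ then has every guarantee shared by the ERMs for $\mathcal H_1$. Similarly, margin bounds apply to the learner of Theorem 3, since $v$ costs at most $\mathrm{OPT}(S)$ and misses the full margin on at most $k$ examples. Its loss remains estimable when those bounds are vacuous.

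Some change to the maximum-margin learner is necessary in general. For weighted votes of parities with the $\ell_1$ regularizer, the unmodified learner is not estimable (Appendix A).

## 7 Without Convexity, the Margin Loss Is Controlled by the Number of Local Minima

Let $\{g_\theta\}_{\theta\in\Theta}$ be any model, such as a deep network, in which $g_\theta(x)\in\mathbb R$ is continuous in $\theta$. Let $\Omega:\Theta\to\mathbb R$ be arbitrary. Write $\mathrm{Loc}(S)$ for the set of functions $g_\theta$ such that $\theta$ is a local minimizer of $\Omega$ subject to $y_ig_\theta(x_i)\ge1$ for all $i$. Parameters that represent the same function are counted once.

**Theorem 5.** *Let $M\ge1$, and suppose $|\mathrm{Loc}(T)|\le M$ for all samples $T$ of size at most $2n$. For every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $g\in\mathrm{Loc}(S)$ satisfies*

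$$\left|\,\mathcal D\{yg(x)\le1\}-\frac{|\{i:y_ig(x_i)=1\}|}{n}\right|\le3\sqrt{\frac{\ln(2M/\delta)}n}+\frac1n .$$

This holds simultaneously for all algorithms that reach a local minimum. It is two-sided only for the margin loss, and we make no claim about the size of $M$ for particular networks.

## 8 Conclusions

Linear functions over finite fields and real linear classifiers behave differently with respect to tight generalization bounds. In the first case no ERM is estimable below the dimension. In the second, an ERM can fit all of its data, follow a convex preference, and report its loss nearly as accurately as a fresh test set of size $n$ would.

Our positive results are existence theorems. The parameters of (P) are chosen by a finite argument that depends on the domain, and $\rho$ may be very small. We do not know whether the theorems extend to infinite domains, whether the factor $\sqrt{\log n}$ can be removed, or what the optimal dependence on $M$ is when $1\ll\log M\ll n$.

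## A Proof of Theorem 1

Draw the target $f$ uniformly from $\mathbf{Lin}_q(d)$ and consider two experiments.

- In experiment 0, the marginal is uniform on a uniformly random $n$-dimensional subspace.
- In experiment 1, the marginal is uniform on $\mathbb F_q^d$.

The $n$ inputs are linearly independent with respective probabilities

$$P_0=\prod_{i=1}^n(1-q^{-i}),\qquad P_1=\prod_{i=d-n+1}^d(1-q^{-i}).$$

Conditioned on this event, $S$ has the same law in both experiments: a uniformly random independent tuple with uniform labels. Put $\epsilon=\frac12-\frac1{2q}$, fix an estimator $\mathcal E$, and let $\alpha$ be the probability under this law that $\mathcal E(S)\ge\epsilon$.

In experiment 0, independent inputs span the support, so every ERM has loss $0$. The estimator therefore fails with probability at least $P_0\alpha$.

In experiment 1, given such a sample, $f$ is uniform over $q^{d-n}$ consistent functions. The ERM differs from $f$ with probability $1-q^{n-d}$, and then its loss is $1-1/q=2\epsilon$. The estimator therefore fails with probability at least $P_1(1-q^{n-d})(1-\alpha)$.

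Both $P_0$ and $P_1(1-q^{n-d})$ exceed $\pi_q$. So the failure probability exceeds $\pi_q/2$ in one of the experiments, and hence for some realizable distribution.

Now let the ERM be randomized with output law $Q_S$, and put $t=q^{(n-d)/2}$. Its loss in experiment 1 is $2\epsilon(1-Q_S(f))$, and $\mathbb E[Q_S(f)\mid S]=t^2$. By Markov's inequality, the loss is at least $2\epsilon(1-t)$ with conditional probability at least $1-t$. Repeat the argument with $\epsilon(1-t)$ in place of $\epsilon$. ∎

**Remark (exact margin maximization).** Let $\phi(x)$ list the values of all $\pm1$-valued parities at $x\in\mathbb F_2^d$. Let $\Omega(v)=\|v\|_1$ for $v\ge0$, and $\Omega(v)=\infty$ otherwise. On a sample labeled by a parity, $\mathrm{OPT}(S)=1$ and every minimizer is a convex combination of consistent parities. With independent inputs, its loss in experiment 0 is thus $0$. In experiment 1, Parseval's identity gives $\mathbb E[(1-2L_{\mathcal D}(h))^2\mid S]\le2^{n-d}$ for the output $h$, however ties are broken. By the argument above, this learner is not $(0.2,0.14,n)$-estimable once $d-n$ is large.

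## B Counting Active Constraints, and Proof of Theorem 5

For a tuple $T$ of examples and a function $\mu:\mathcal Z\to\mathbb R$, let $T^\mu$ be the subtuple of entries at which $\mu=0$. A *local rule* assigns to each tuple $T$ a set $\mathrm{Sol}(T)$ of such functions, in such a way that

$$\mu\in\mathrm{Sol}(T)\iff\mu\ge0\text{ on }T\ \text{ and }\ \mu\in\mathrm{Sol}(T^\mu). \tag{2}$$

One should think of $\mu(z)$ as the slack of the constraint $z$ at a solution.

**Lemma 1.** *Suppose a local rule has $|\mathrm{Sol}(T)|\le M$ for all tuples of length at most $2N$. Let $s$ be an integer with $0<\lambda\le s\le N$. With probability at least $1-2Me^{-\lambda}$ over $T\sim\mathcal D^N$, every $\mu\in\mathrm{Sol}(T)$ satisfies*

$$|r-Np|\le s+\frac{2Np\lambda}{s},$$

*where $p=\mathcal D\{\mu>0\}$ and $r$ is the number of entries of $T$ at which $\mu>0$.*

*Proof.* Let $A_k(\mu)$ be the probability over $B\sim\mathcal D^k$ that $\mu$ vanishes on $B$ and $\mu\in\mathrm{Sol}(B)$. By (2), for $T\sim\mathcal D^\nu$, the probability that $\mu\in\mathrm{Sol}(T)$ and $|T^\mu|=k$ is

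$$W_\nu(\mu,k)=\binom\nu kA_k(\mu)\,p^{\nu-k}.$$

Hence $\sum_{\mu,k}W_\nu(\mu,k)=\mathbb E|\mathrm{Sol}(T)|\le M$ for every $\nu\le2N$.

Consider a pair $(\mu,k)$ with $W_N(\mu,k)>0$, and write $r=N-k$. Then

$$\frac{W_{N+s}}{W_N}=p^s\prod_{t=1}^s\frac{N+t}{r+t}\ge\Big(\frac{Np}{r+s}\Big)^s .$$

If $r>s$, then $p>0$ and

$$\frac{W_{N-s}}{W_N}=p^{-s}\prod_{t=0}^{s-1}\frac{r-t}{N-t}\ge\Big(\frac{r-s}{Np}\Big)^s .$$

So the pairs with $Np>(r+s)e^{\lambda/s}$ have total $W_N$-weight at most $Me^{-\lambda}$. The same holds for the pairs with $r-s>Npe^{\lambda/s}$. By a union bound, with probability at least $1-2Me^{-\lambda}$ all solutions satisfy

$$Npe^{-\lambda/s}-s\le r\le Npe^{\lambda/s}+s.$$

To finish, use $e^{-x}\ge1-x$ and $e^x\le1+2x$ for $x\in[0,1]$. ∎

We will need the following consequence. If $M=1$ and $\lambda\ge1$, then with probability at least $1-2Ne^{-\lambda}$ the solution, if there is one, satisfies

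$$|r-Np|\le3\sqrt{Np\lambda}+2\lambda. \tag{3}$$

To see this, take a union bound over all integers $s\in[\lambda,N]$ and use $s=\lceil\max\{\lambda,\sqrt{Np\lambda}\}\rceil$. If this $s$ exceeds $N$, then (3) holds because $|r-Np|\le N$.

**Proof of Theorem 5.** Let $\mathrm{Sol}(T)$ consist of the functions $\mu(x,y)=yg(x)-1$ with $g\in\mathrm{Loc}(T)$. By continuity, a constraint that is strict at $\theta$ holds in a neighborhood of $\theta$. Adding or deleting it does not affect whether $\theta$ is a local minimizer, so (2) holds.

Put $\lambda=\ln(2M/\delta)$. If $\lambda>n$, the claim is trivial. Otherwise apply Lemma 1 with $N=n$ and $s=\lceil\sqrt{n\lambda}\rceil$. ∎

## C Proof of Proposition 1

A *constraint of level $j$* is an inequality $m_w(z)\ge\xi_j$. It is *active* if it holds with equality at the solution, and we then call $a_z$ an *active vector of level $j$*. We use the objective and tie-breaking rule of (P) with arbitrary finite collections of constraints.

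**Lemma 2.** *The solution does not change if inactive constraints are deleted, or if constraints that it satisfies are added.*

*Proof.* The second claim is immediate. For the first, suppose that after the deletion some feasible $w'$ beats the solution $w$ in the lexicographic order on $(\Omega(w-u),\|w-u\|)$. By convexity of both functions, so does every point of the segment $(w,w']$. Points of this segment close to $w$ also satisfy the deleted constraints, a contradiction. ∎

### C.1 Choice of the Parameters

**The weights.** We choose $c$ to have the following property.

> (G) Suppose $a_z=\sum_{t\in T}\alpha_ta_t$, where $T\subseteq\mathcal Z$ and the vectors $(a_t)_{t\in T}$ are linearly independent. If $T'\subseteq T$ contains an index with $\alpha_t\ne0$, then $\sum_{t\in T'}\alpha_t\ne0$.

Linear independence and spans do not depend on $c$. Let $x$ be the input of $z$, let $x_t$ be the input of $t$, and let $\alpha^0_t$ be the coefficients for $c\equiv1$. Then $\alpha_t=\alpha_t^0c_{x_t}/c_x$. The inputs $x_t$ are distinct, by linear independence. So each instance of (G) requires that a nonzero linear form in $c$ not vanish. There are finitely many instances, and hence some $c\in[1,2]^{\mathcal X}$ satisfies them all.

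Fix such a $c$. Let $\gamma>0$ be a lower bound on all the quantities $|\sum_{t\in T'}\alpha_t|$ in (G). Let $\Gamma\ge1$ be an upper bound on all the sums $\sum_{t\in T}|\alpha_t|$.

**The ratio.** Identify a set of constraints with a subset $B\subseteq\mathcal Z\times[J]$, and let $V(B)=\operatorname{span}\{a_z:(z,j)\in B\}$. List all pairs $(B_1,\zeta_1),\dots,(B_R,\zeta_R)$ with $\zeta_i\in\mathcal Z$ and $a_{\zeta_i}\notin V(B_i)$. For each $i$, choose $e_i\perp V(B_i)$ with $\langle e_i,a_{\zeta_i}\rangle=1$.

Pick $u_0\in U$, and pick $\tau\in(0,\frac14]$ so small that

$$u(t)=u_0+2\tau\sum_{i=1}^Rt_ie_i\in U\qquad\text{for all }t\in\{0,\dots,R\}^R .$$

None of these choices involves $\rho$. Now fix

$$0<\rho<\min\Big\{\tau,\ \frac{\gamma}{\Gamma+1},\ \frac1\Gamma\Big\}.$$

**The center.** Draw $t$ uniformly and let $u=u(t)$. Write $w_B$ for the solution under the constraints $B$.

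In terms of $v=w-u$, the program for $B_i$ depends on $u$ only through its inner products with vectors in $V(B_i)$. Increasing $t_i$ by one therefore leaves both feasibility and the optimal $v$ unchanged. It increases $m_{w_{B_i}}(\zeta_i)$ by exactly $2\tau$. Given the other coordinates of $t$, at most one of the $R+1$ values of $t_i$ puts this margin in $(-\tau,\tau)$.

The union of these $R$ bad events has probability at most $R/(R+1)<1$. So we can fix $u\in U$ such that

$$|m_{w_B}(z)|\ge\tau>\xi_1\qquad\text{for all feasible }B\text{ and all }z\text{ with }a_z\notin V(B). \tag{4}$$

### C.2 Small Margins Lie in Subspaces

Suppose (P) is feasible, with solution $w$. Let $F_j$ be the span of the active vectors of level at least $j$. Thus $F_1\supseteq\dots\supseteq F_{J+1}=\{0\}$.

**Lemma 3.** *Let $z\in\mathcal Z$ and $1\le j\le J+1$.*

(a) *If $a_z\notin F_j$, then $|m_w(z)|>\xi_j$.*

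(b) *If $j\ge2$ and $a_z\in F_j$, then $|m_w(z)|<\xi_1$.*

*Proof.* (a) Suppose first that $a_z\notin F_1$. By Lemma 2, $w=w_B$ for the set $B$ of active constraints. So (4) gives the claim.

Otherwise $a_z\in F_i\setminus F_{i+1}$ for some $i<j$. Take a basis of $F_{i+1}$ consisting of active vectors of level at least $i+1$. Extend it to a basis of $F_i$ using active vectors of level $i$, and expand $a_z$ in this basis. The added vectors have margin exactly $\xi_i$, and at least one of them has a nonzero coefficient. The other basis vectors have margins in $(0,\xi_{i+1}]$. By (G) and the choice of $\rho$,

$$|m_w(z)|\ge\gamma\xi_i-\Gamma\xi_{i+1}>\xi_{i+1}\ge\xi_j .$$

(b) Expanding $a_z$ in a basis of active vectors of level at least $j$ gives $|m_w(z)|\le\Gamma\xi_j<\xi_1$. ∎

Part (a) with $j=J+1$ shows that no margin is zero. All training margins are positive by the constraints. This proves Item 1 of Proposition 1, and it shows that $1-L_{\mathcal D}(h_w)=\mathcal D\{m_w>0\}$.

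### C.3 Accuracy of the Estimator

Recall that $\Lambda=\ln(8/\delta)$ and $\lambda=\Lambda+\ln n$. Put

$$\kappa=\sqrt{\lambda/n},\qquad\varepsilon_0=\sqrt{\Lambda\ln(e+n/\Lambda)/n}.$$

Since $(1+n/\Lambda)^\Lambda\ge n$, we have $\Lambda\ln(e+n/\Lambda)\ge\max\{\Lambda,\ln n\}$. Hence $\kappa\le\sqrt2\,\varepsilon_0$.

If $n<16\lambda$, then $\ell=1$, $\mathcal E\in[0,1]$ and $230\,\varepsilon_0>1$, so there is nothing to prove. Assume $n\ge16\lambda$. Then

$$\kappa\le2^{-\ell}<2\kappa,\qquad N_1\ge\frac n2,\qquad N_j\ge n2^{-j-1}\ge\frac{n\kappa}2\quad(j\le\ell).$$

All bad events below are understood to be intersected with the event that (P) is feasible. For $j\le\ell$ define

$$p_j=\mathcal D\{m_w>\xi_j\},\qquad\beta_j=\mathcal D\{\xi_j<m_w\le\xi_{j-1}\},$$

and let $r_j$ be the number of inactive constraints in block $j$. We read $\beta_j/p_j$ as $0$ when $p_j=0$. For a subspace $F$, write $\mathcal D(F)=\mathcal D\{z:a_z\in F\}$.

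**Step 1: the bands have small probability.** Fix $2\le j\le\ell$ and condition on all blocks except the first. Blocks $j,\dots,J$ contain at most $n2^{1-j}$ examples, so there are at most $2^{n2^{1-j}}$ candidates for $F_j$. Every example in block 1 has margin at least $\xi_1$. By Lemma 3(b), none of their vectors lies in $F_j$.

A fixed subspace of probability greater than $8\cdot2^{-j}$ is missed by block 1 with probability at most $\exp(-4n2^{-j})$. Therefore

$$\Pr\big[\mathcal D(F_j)>8\cdot2^{-j}\big]\le\exp\big((2\ln2-4)\,n2^{-j}\big)\le e^{-n\kappa}\le e^{-\lambda}.$$

So, except with probability $ne^{-\lambda}=\delta/8$, we have $\mathcal D(F_j)\le8\cdot2^{-j}$ for all $j\le\ell$. The case $j=1$ is trivial. By Lemma 3(a), $0<m_w(z)\le\xi_j$ implies $a_z\in F_j$. We conclude that

$$\beta_j\le16\cdot2^{-j}\quad(j\le\ell),\qquad\Big|1-L_{\mathcal D}(h_w)-\sum_{j\le\ell}\beta_j\Big|\le8\cdot2^{-\ell}\le16\kappa. \tag{5}$$

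**Step 2: each block has the right number of inactive constraints.** Fix $j\le\ell$ and condition on the other blocks. For a tuple $T$ of any length, consider the program with $T$ in place of block $j$. Let $\mathrm{Sol}(T)=\{m_w-\xi_j\}$ if this program has solution $w$, and let $\mathrm{Sol}(T)=\emptyset$ if it is infeasible. By Lemma 2 this is a local rule with $M=1$.

Apply (3) to each block. Except with probability $2ne^{-\lambda}=\delta/4$,

$$|r_j-N_jp_j|\le3\sqrt{N_jp_j\lambda}+2\lambda\qquad(j\le\ell). \tag{6}$$

Assume (5) and (6), and define

$$\Delta_j=\Big|\frac{r_j}{N_j}\cdot\frac{\beta_j}{p_j}-\beta_j\Big|,\qquad t_j=\sqrt{2^jp_j}.$$

If $p_j=0$, then $\Delta_j=0$. Otherwise, using $\beta_j\le\min\{p_j,16\cdot2^{-j}\}$,

$$\Delta_j\le3\beta_j\sqrt{\frac{\lambda}{p_jN_j}}+\frac{2\lambda}{N_j}\le3\sqrt2\,\kappa\min\Big\{t_j,\frac{16}{t_j}\Big\}+4\kappa^22^j .$$

The $p_j$ are nondecreasing, so $t_{j+1}\ge\sqrt2\,t_j$. Splitting the sum at $t_j=4$ gives two geometric series, and

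$$\sum_j\min\Big\{t_j,\frac{16}{t_j}\Big\}\le\frac{8}{1-2^{-1/2}}<28.$$

Also $\sum_{j\le\ell}2^j\le2/\kappa$. Hence

$$\sum_{j\le\ell}\Delta_j\le127\kappa. \tag{7}$$

**Step 3: the inactive examples are conditionally independent.** Condition on feasibility, on the set $I$ of active indices, and on the examples $(z_i)_{i\in I}$. By Lemma 2, these data determine $w$. They therefore determine all $r_j,p_j,\beta_j$, and whether (5) and (6) hold.

Again by Lemma 2, once $(z_i)_{i\in I}$ is fixed, the conditioning event says exactly that $m_w(z_i)>\xi_j$ for every $j$ and every $i\in I_j\setminus I$. This is a product event. So the inactive examples are conditionally independent, and those in block $j$ have law $\mathcal D(\,\cdot\mid m_w>\xi_j)$. In particular, the counts in (1) are conditionally independent, with

$$K_j\sim\mathrm{Bin}(r_j,\beta_j/p_j).$$

Suppose (5) and (6) hold. Then $Y=\sum_{j\le\ell}K_j/N_j$ is a sum of independent terms in $[0,b]$, where $b=2/(n\kappa)$. By (7), its conditional mean is within $127\kappa$ of $\sum_{j\le\ell}\beta_j$. Its conditional variance is at most

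$$\sum_{j\le\ell}\frac{\beta_j+\Delta_j}{N_j}\le\frac{32\ell+254}{n}=:\sigma^2 .$$

By Bernstein's inequality, except with conditional probability $2e^{-\Lambda}=\delta/4$, the sum $Y$ deviates from its mean by at most

$$\sqrt{2\sigma^2\Lambda}+\tfrac23b\Lambda\le\sqrt{572}\,\varepsilon_0+2\kappa .$$

Here we used $\ell\le\ln(e+n/\Lambda)$ and $\Lambda\le n\kappa^2$.

**Conclusion.** The three failure probabilities sum to less than $\delta$. Outside these events, since $\mathcal E=1-Y$,

$$|\mathcal E(S)-L_{\mathcal D}(h_w)|\le(16+127+2)\kappa+\sqrt{572}\,\varepsilon_0<230\,\varepsilon_0 .$$

This proves Item 2. ∎

## D Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** First let $\mathcal H$ be a single convex class, defined by $\mathcal G$. For each $h\in\mathcal H$, choose a nowhere-zero $g_h\in\mathcal G$ with sign $h$. Apply Proposition 1 in $\mathbb R^{\mathcal H}$ with the following choices:

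- $\phi(x)=(g_h(x))_{h\in\mathcal H}$;
- $\Omega(v)=\|v\|^2$ for $v\ge0$, and $\Omega(v)=\infty$ otherwise;
- $U$ is the open positive orthant.

If $S$ is consistent with some $h\in\mathcal H$, then adding a large enough number to coordinate $h$ of $u$ gives a feasible point of (P).

Conversely, suppose (P) is feasible. Its solution $w$ has positive entries, so $\langle w,\phi(\cdot)\rangle$ is a positive multiple of a member of $\mathcal G$. By Item 1 of Proposition 1, $h_w$ belongs to $\mathcal H$ and is consistent with $S$. Thus (P) is feasible exactly when $S$ is consistent with $\mathcal H$, and it then returns a consistent member of $\mathcal H$.

For a union of $M$ convex classes, set up this program for each $\mathcal H_t$. Let $\mathcal A$ output the hypothesis given by the first feasible program. If none is feasible, let it output any empirical risk minimizer. Let $\mathcal E$ be the estimator (1) of the selected program, with confidence parameter $\delta/M$. Item 2 of Proposition 1 holds for all distributions, including those that $\mathcal H_t$ does not realize. A union bound over $t$ completes the proof. ∎

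**Proof of Theorem 3.** Condition on the first $n-k$ examples. Define $\Omega'(v)=\Omega(v)$ if $y_i\langle v,\phi(x_i)\rangle\ge1$ for all $i\le n-k$, and $\Omega'(v)=\infty$ otherwise. This is a regularizer. Let $U$ be the open ball about $0$ of radius $\min\{\eta,1/(2\max_x\|\phi(x)\|)\}$.

Apply Proposition 1 with $\Omega'$ and $U$ to the last $k$ examples, and write the solution as $w=u+v$. The parameters depend on the sample only through its first $n-k$ examples.

Suppose $v^*$ attains $\mathrm{OPT}(S)<\infty$. Then $y_i\langle u+v^*,\phi(x_i)\rangle\ge\frac12\ge c_{x_i}\xi_1$ for all $i$. So (P) is feasible and $\Omega'(v)\le\Omega'(v^*)=\mathrm{OPT}(S)$. This gives the stated conditions on $v$.

The first $n-k$ examples satisfy $y_i\langle w,\phi(x_i)\rangle\ge\frac12$, and the last $k$ are fitted by Item 1 of Proposition 1. Item 2 gives the estimation guarantee conditionally on the first $n-k$ examples, and hence unconditionally. ∎

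**Proof of Theorem 4.** Every labeling of the standard basis $e_1,\dots,e_d$ is a halfspace. Draw the target labeling uniformly. Let the marginal put mass $1-p$ on $e_1$ and spread mass $p$ uniformly over the other points, where $p\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$.

The point $e_1$ appears in $S$ except with probability $p^n<0.005$, and an ERM then labels it correctly. Given $S$, the labels of the unseen points are independent and uniform. So on this event, the loss of any ERM converges in probability to $p/2$ as $d\to\infty$, uniformly over ERMs. The two limits differ by $\frac1{8\sqrt n}$, which exceeds $\frac2{20\sqrt n}$. An estimator with accuracy $\frac1{20\sqrt n}$ therefore yields a test between the two values of $p$.

The law of $S$ depends on $p$ only through the $n$ indicators of $x_i\ne e_1$. The Kullback–Leibler divergence between the two laws is thus at most $n\cdot4\big(\frac1{4\sqrt n}\big)^2=\frac14$. By Pinsker's inequality, their total variation distance is below $0.36$.

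Hence the estimator's two failure probabilities sum to at least $1-0.36-0.01-o(1)$, which exceeds $0.6$ for large $d$. One of them exceeds $0.3$, and so does the failure probability for some fixed target labeling. ∎
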